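# On-line Load Balancing with Smooth Nonconvex Costs: Critical Exponents for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simha and Kurose minimize call setup time by a decentralized gradient iteration with a fixed stepsize and $L(n)$ samples at step $n$. Their convergence proof needs every Kuhn–Tucker point to be optimal. We remove this requirement and determine how fast $L(n)$ must then grow. We treat the synchronous, projected form of the iteration, costs of Hölder class $C^s$ with $s\ge2$, and estimators that are smooth functions of means of observations with bounded moments of all orders. If $L(n)\ge n^\beta$ with $\beta>s/(2s-2)$, then almost surely the cost converges and every limit point is a Kuhn–Tucker point. No convexity, Sard-type or algebraic hypothesis is made. The best earlier exponent that we know in this generality is $1$. For unbiased sample averages and stepsizes proportional to $n^{-\gamma}$, $\gamma<1$, the classical condition $\gamma>1/2$ is likewise lowered to $\gamma>s/(3s-2)$. Both exponents are optimal when the number of sources is unrestricted.

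## 1 Introduction

The time needed to set up a call depends on how the sources of a network spread their requests over the call processors. When no formula for this delay is available, the routing fractions can be tuned on-line from measured derivatives. Measurement noise is then removed either by shrinking the stepsize $a_n$ (*stepsize control*), or by fixing it and increasing the number $L(n)$ of samples per step (*sampling control* [9]).

The main theorem of Simha and Kurose [18, Theorem 3] concerns sampling control. It asserts almost sure convergence of the cost to its minimum when the cost has bounded second derivatives, the stepsize is small, exponential moments exist, and $L(n)/\log n\to\infty$. The proof uses one more property: the Kuhn–Tucker conditions must fail at every non-optimal policy. Without this property a gradient method need not find the minimum. One can still ask that the cost converge and that all limit points be Kuhn–Tucker points.

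Two kinds of answer are known. The first assumes that the critical values of the cost contain no interval [2, 7]. This holds for semialgebraic costs. By Sard's theorem it also holds when the cost has as many continuous derivatives as there are variables, as assumed in [16], but that requirement grows with the network. The second assumes only a Lipschitz gradient and makes the noise square summable. For stepsize control the condition is $\sum a_n^2<\infty$ [3]. For sampling control it is $\sum 1/L(n)<\infty$ [15, Theorem 1], which excludes the schedule $L(n)=n$ used in the experiments of [18].

In this paper we treat costs with a fixed degree of smoothness $s$ in an arbitrary number of variables. For the synchronous projected iteration, and under the estimator assumptions of Section 3, we obtain the following critical exponents.

| Smoothness | Sampling control, $L(n)\approx n^\beta$ | Stepsize control (unbiased), $a_n=an^{-\gamma}$ |
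|---|---|---|
| Lipschitz gradient, $s=2$ | $\beta=1$ | $\gamma=1/2$ |
| Lipschitz Hessian, $s=3$ | $\beta=3/4$ | $\gamma=3/7$ |
| Any $s\ge2$ | $\beta=s/(2s-2)$ | $\gamma=s/(3s-2)$ |

Above these values the cost converges in every dimension. Below them it can fail to converge, given enough sources. Sufficiency in the first row is classical. As far as we know, sufficiency for $s>2$ and the matching counterexamples are new.

Our approach is to replace the cost by its Taylor polynomial until the iterates leave a small ball. Fang, Lin and Zhang [10] used this device with quadratic polynomials in a finite-horizon analysis of unconstrained stochastic gradient descent; see [8] for corresponding lower bounds. To handle every degree, and constraints, we prove a descent inequality that is uniform over polynomials of a given degree. It rests on Lipschitz stratifications [12, 17]. Stratifications have been applied to subgradient methods in [4, 6, 7, 14], where the cost itself is assumed to be stratifiable.

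Section 2 formulates the problem. Section 3 presents the algorithm and the convergence theorem. Section 4 shows that the exponents are optimal, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We use the model of [18].

- *Routing policy.* Each source $c$ divides its calls among finitely many routes. Its vector $x(c)$ of fractions sums to one, and each fraction has known lower and upper bounds. The global policy $x$ ranges over the product $S$ of these polytopes.

- *Cost.* The expected setup time is $D(x)$, and $D^*=\min_S D$.

We identify the affine hull of $S$ isometrically with $\mathbb R^d$ and take gradients within it. Let $\Pi$ be the Euclidean projection onto $S$, and $N_S(x)$ the outward normal cone. A policy $x$ is a *Kuhn–Tucker point* if $-\nabla D(x)\in N_S(x)$. In that case $D(x)$ is a *Kuhn–Tucker value*.

For real $s\ge2$ put $q=\lceil s\rceil-1$. We write $D\in C^s$ if, near $S$, the derivatives of order $q$ exist and are Hölder continuous with exponent $s-q\in(0,1]$. Thus $s=2$ means a Lipschitz gradient.

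## 3 A Decentralized Stochastic Optimization Algorithm

### 3.1 Gradient Estimation

At step $n$ the policy is $X^{(n)}$, and the processors make $L(n)$ observations of each of finitely many quantities. The sequence $L(n)\ge1$ is deterministic. With $\bar Y_n$ the vector of sample means, the gradient estimate and its error are
$$F^{L(n)}=\Psi(X^{(n)},\bar Y_n),\qquad \xi_n=F^{L(n)}-\nabla D(X^{(n)}).$$
The perturbation analysis estimator of [18] has this form, since it is built from ratios of averages over busy periods. Such estimators are generally biased. We call the estimator *linear* if $\Psi(x,\cdot)$ is affine.

### 3.2 Algorithm

The iteration is
$$X^{(n+1)}=\Pi\big(X^{(n)}-a_nF^{L(n)}\big).\tag{1}$$
Because $S$ is a product, each source computes its own part of (1) from its own derivative estimates. The sources share the counter $n$, as they do in the proof in [18].

Simha and Kurose instead subtract the mean derivative over a set of routes, and accept that set only if the full step is feasible. Their rule agrees with (1) when no bound is within reach of a step, but it can stall near a bound. Take two routes with bounds $0$ and $1$, the cost $D=x_1$, exact derivatives and stepsize $a$. From $0<x_1<a/2$ their rule never moves, although $D^*=0$. We therefore use the projection.

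### 3.3 Assumptions and Convergence

*A1 Smoothness.* $D\in C^s$ for some $s\ge2$. We let $M>0$ be a Lipschitz constant of $\nabla D$ on $S$.

*A2 Stepsizes.* $a_n=an^{-\gamma}$, where $0<a<1/M$ and $0\le\gamma<1$.

*A3 Consistency.* Given the past, the observations of the $j$-th quantity at step $n$ are i.i.d. with mean $m_j(X^{(n)})$. Different quantities may be dependent. The measurable map $\Psi$ satisfies $\Psi(x,m(x))=\nabla D(x)$. The first two derivatives of $\Psi(x,\cdot)$ are bounded, uniformly in $x$, on a ball of fixed radius about $m(x)$.

*A4 Moments.* For every $p$, the conditional $p$-th absolute moments of the observations are uniformly bounded.

THEOREM 1: Assume A1–A4 and one of the following conditions.

(a) $L(n)\ge n^\beta$ for some $\beta\ge0$ such that
$$\gamma+(\beta+\gamma)\Big(2-\frac2s\Big)>1,\tag{2}$$
and either the estimator is linear or $\gamma+2\beta>1$.

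(b) $\gamma=0$, $L(n)/\log n\to\infty$, the observations have a uniformly bounded conditional exponential moment, and the set of Kuhn–Tucker values contains no interval.

Then almost surely $D(X^{(n)})$ converges and every limit point of $X^{(n)}$ is a Kuhn–Tucker point. If all Kuhn–Tucker points are optimal, the limit is $D^*$.

PROOF: (See Appendix B.)

### 3.4 Discussion

For sampling control, $\gamma=0$, condition (a) reduces to $\beta>s/(2s-2)$. This exceeds $1/2$, so biased estimators need no additional samples. In particular, $L(n)=n$ suffices for every $s>2$. For stepsize control with a linear estimator and $\beta=0$, condition (a) reduces to $\gamma>s/(3s-2)$.

Case (b) is known in substance [2, 7]. We include it so that Theorem 1 contains the repaired form of the result in [18]. Its proof uses the estimator only through $\xi_n\to0$, which is what the sampling assumptions of [18] are there to provide. By Sard's theorem on each face of $S$, its hypothesis on the Kuhn–Tucker values holds whenever $s>d$.

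Case (a) is the new part, and it matters when $s\le d$. It asks for more moments than [3, 15], where two suffice. For busy-period estimators, A4 follows from the exponential moments assumed in [18], provided these are uniform over $S$.

## 4 Optimality of the Exponents

THEOREM 2: Let $s\ge2$, $\beta\ge0$ and $0\le\gamma<1$ satisfy
$$\gamma+(\beta+\gamma)\Big(2-\frac2s\Big)<1.\tag{3}$$
There are a feasible set $S$ with two routes per source, a cost $D\in C^s$ and an initial policy with the following property. For every $0<a<1/M$ and every $L(n)=O(n^\beta)$, there is a linear estimator satisfying A3 and A4 for which, with $a_n=an^{-\gamma}$,
$$\mathbb P\big[D(X^{(n)})\text{ does not converge}\big]\ge\tfrac12 .$$
The observations are Gaussian, and their covariance is a continuous function of the policy.

PROOF: (See Appendix C.)

Thus, with a fixed stepsize, no finite degree of smoothness makes even $L(n)=\lceil\sqrt n\rceil$ sufficient in all dimensions. The cost in Theorem 2 is constructed directly, and we do not claim that it arises from a queueing network.

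The construction combines two older ideas. One is Whitney's function that is not constant on an arc of critical points [20], in the form due to Glaeser [11]. The other is transport by state-dependent noise in a periodic potential [5].

## 5 Conclusions

Under A1–A4, the curve $\gamma+(\beta+\gamma)(2-2/s)=1$ separates convergence in every dimension from possible divergence of the cost. This holds for linear estimators, and for sampling control it holds for biased estimators as well. We have not decided what happens on the curve, nor how few sources allow divergence. Asynchronous updates and unknown constraints are not treated.

## 6 Appendix A: Estimation Errors

LEMMA 1: Assume A3, A4 and $L(n)\ge n^\beta$, with $\beta>0$ unless the estimator is linear. Let $\eta>0$. Almost surely, for all large $n$ and all $1\le t\le n$,
$$\Big|\sum_{i=n}^{n+t-1}\xi_i\Big|\le n^\eta\big(t^{1/2}n^{-\beta/2}+t\,n^{-\beta}\big).$$
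For a linear estimator the second term may be omitted.

PROOF: Put $Z_n=\bar Y_n-m(X^{(n)})$. The Marcinkiewicz–Zygmund inequality gives $\|Z_n\|_p\le C_pn^{-\beta/2}$ for $p\ge2$. The vectors $\xi'_n=\partial_y\Psi(X^{(n)},m(X^{(n)}))Z_n$ are martingale differences. Burkholder's inequality therefore gives
$$\Big\|\sum_{i=n}^{n+t-1}\xi_i'\Big\|_p\le C_p'\,t^{1/2}n^{-\beta/2}.$$
Take $p$ large, and apply Markov's inequality, a union bound over $t\le n$, and the Borel–Cantelli lemma. Eventually these sums are at most $t^{1/2}n^{\eta-\beta/2}$ in norm, and $|Z_n|\le n^{\eta/3-\beta/2}$.

In the linear case $\xi_n=\xi_n'$. Otherwise we may assume $\eta<\beta$. Then $Z_n\to0$, and Taylor's formula gives $|\xi_n-\xi_n'|=O(n^{2\eta/3-\beta})$. $\square$

## 7 Appendix B: Convergence

Lemmas 2 and 3 construct vector fields adapted to a sequence of polynomials. Lemma 4 tests the iteration against such fields. Lemma 5 is the uniform descent inequality, from which Theorem 1 follows.

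LEMMA 2: Consider a semialgebraic family of closed sets $Z\subset\mathbb R^N$ of a common dimension $e$. There are semialgebraic families of closed sets
$$\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^e=Z,$$
with each $Z^j\setminus Z^{j-1}$ empty or a $j$-dimensional $C^1$ submanifold, and a constant $C$ for the whole family, such that the following holds. If $u$ is tangent to $Z^j\setminus Z^{j-1}$ at $p$, there is a vector field $U$ on $\mathbb R^N$ whose flow preserves every $Z^i$ and which satisfies
$$U(p)=u,\qquad \operatorname{Lip}U\le \frac{C|u|}{\min\{1,\operatorname{dist}(p,Z^{j-1})\}}.$$

PROOF: This is the extension argument of [17, Proposition 1.5]. We give it in order to track the constant.

Let $P_p$ be the orthogonal projection onto the tangent space at $p$. From $p_0\in Z^j\setminus Z^{j-1}$ form a chain as follows. If $p_l\in Z^i\setminus Z^{i-1}$, put $d_l=\operatorname{dist}(p_0,Z^{i-1})$ and let $p_{l+1}\in Z^{i-1}$ attain this distance. Stop at $l=m$ when $Z^{i-1}$ is empty, with $d_m=\infty$.

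Halupczok and Yin [12, Theorem 1.3.5, with $c=2$ in Definition 1.3.3(3)] provide the families $Z^j$ and a single constant $C_0$ such that
$$\|(I-P_{p_0})P_{p_1}\cdots P_{p_l}\|\le C_0\,d_0/d_l\qquad(1\le l\le m),$$
$$\|(P_{p_0}-P_{p'})P_{p_1}\cdots P_{p_l}\|\le C_0\,|p_0-p'|/d_l\qquad(0\le l\le m)$$
for all $p'\in Z^j$ with $|p'-p_0|<d_0$. The right sides are zero when $d_l=\infty$.

Suppose $U$ is $\Lambda$-Lipschitz on $\mathbb R^N$ and tangent at all points of $Z^{j-1}$. Then
$$U(p_0)=\sum_{l=0}^mP_{p_1}\cdots P_{p_l}u_l,$$
where $u_m=U(p_m)$, and $u_l=U(p_l)-U(p_{l+1})$ has norm at most $2\Lambda d_l$ for $l<m$. Hence
$$|(I-P_{p_0})U(p_0)|\le C_1\Lambda d_0,\qquad |(P_{p_0}-P_{p'})U(p_0)|\le C_1\Lambda|p_0-p'|.$$
It follows that $z\mapsto P_zU(z)$ is $C_2\Lambda$-Lipschitz on $Z^j$. For pairs at distance less than $d_0$ use the second bound, and for other pairs use the first bound at both points. Kirszbraun's theorem extends this field to $\mathbb R^N$.

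Given $p$ and $u$, start from $u\,(1-|\cdot-p|/\delta)^+$, where $\delta=\min\{1,\operatorname{dist}(p,Z^{j-1})\}$. Apply the preceding step in dimensions $j,\dots,e$. The resulting field has value $u$ at $p$ and is tangent at every point of $Z$.

Invariance follows by induction on $i$. If $Z^{i-1}$ is invariant, a trajectory from $Z^i\setminus Z^{i-1}$ never meets it. The set of times spent in $Z^i$ is closed. It is also open, by local existence within the manifold and uniqueness in $\mathbb R^N$. $\square$

Below, limits in $k$ are taken along a fixed free ultrafilter, and assertions about $k$ are meant for a set of indices in that ultrafilter. We use the following fact [13]: a Hausdorff limit of uniformly bounded compact members of a semialgebraic family, each of dimension at most $j$, is semialgebraic of dimension at most $j$.

LEMMA 3: Let $\hat Q_k$ be polynomials of degree at most $q$. Let $o_k\in S$, $R_k>0$, $B>0$, and
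$$S_k=\{x\in[-B,B]^d:o_k+R_kx\in S\},\qquad S_\infty=\lim S_k .$$
There is a finite partition of $S_\infty\times[-B,B]$ into $C^1$ submanifolds with the following property. Suppose $(v_0,w_0)$ is tangent to one of them at $(\bar x,\ell)$. Then there are $\Lambda$ and $\Lambda$-Lipschitz maps $v_k:S_k\to\mathbb R^d$, with $v_k(x)\perp N_{S_k}(x)$, such that uniformly on $S_k$
$$|v_k(x)-v_0|+|\langle v_k(x),\nabla\hat Q_k(x)\rangle-w_0|\le\Lambda\big(|x-\bar x|+|\hat Q_k(x)-\ell|\big)+o(1).\tag{4}$$

PROOF: Choose $\lambda_k>0$ with $\lambda_k(1+|\hat Q_k|+|\nabla\hat Q_k|)\le1/k$ on $[-B,B]^d$. Let $Z_k\subset\mathbb R^{d+3}$ be the union of the two disjoint sheets
$$\{(x,l,0,0)\},\qquad\{(x,l,\lambda_k(\hat Q_k(x)-l),\lambda_k^2)\},\qquad x\in S_k,\ |l|\le B.$$
The sets $Z_k$ belong to one semialgebraic family of closed sets of dimension $d+1$. Its parameters are $o_k$, $R_k$, $\lambda_k$ and the coefficients of $\hat Q_k$. Their limit is a copy of $S_\infty\times[-B,B]$.

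Apply Lemma 2 and put $Z^j=\lim Z_k^j$, which may be empty. This set is semialgebraic of dimension at most $j$. Partition each $Z^j\setminus Z^{j-1}$ into finitely many $C^1$ submanifolds.

Let $p$ lie in such a manifold $\mathcal M\subset Z^j\setminus Z^{j-1}$. Take $p_k\in Z_k^j$ with $p_k\to p$. The distance from $p_k$ to $Z_k^{j-1}$ is bounded below. Choose orthonormal bases of the tangent spaces at $p_k$, with limits $u^1,\dots,u^j$.

We claim that these limits span a space containing $T_p\mathcal M$. Lemma 2 extends the basis vectors to uniformly Lipschitz fields. The limit fields take the values $u^1,\dots,u^j$ at $p$, and their flows $\psi^1,\dots,\psi^j$ preserve $Z^j$. Suppose a $C^1$ curve $\alpha$ in $\mathcal M$ has $\alpha(0)=p$ and a velocity $u^0=\alpha'(0)$ outside the span. The continuous map
$$(t_0,\dots,t_j)\mapsto\psi^j_{t_j}\circ\dots\circ\psi^1_{t_1}(\alpha(t_0))=p+\sum_{i=0}^jt_iu^i+o(|t|)$$
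takes values in $Z^j$. By Brouwer's theorem, a linear image of $Z^j$ in $\mathbb R^{j+1}$ then has nonempty interior. This contradicts $\dim Z^j\le j$ and proves the claim.

Now let $p=(\bar x,\ell,0,0)$. By the claim and Lemma 2, there are $\Lambda_0$-Lipschitz fields $U_k$, with $\Lambda_0$ independent of $k$, whose flows preserve $Z_k$ and which satisfy $U_k(p_k)\to(v_0,w_0,0,0)$. These flows preserve each sheet, in both time directions. Write
$$U_k\big(x,\ell,\lambda_k(\hat Q_k(x)-\ell),\lambda_k^2\big)=\big(v_k(x),w_k(x),z_k(x),0\big).$$
Then $v_k$ is $2\Lambda_0$-Lipschitz, and $(v_k,w_k)(x)$ is within $\Lambda_0|x-\bar x|+o(1)$ of $(v_0,w_0)$.

Invariance of the second sheet gives $v_k(x)\perp N_{S_k}(x)$ and $z_k=\lambda_k(\langle v_k,\nabla\hat Q_k\rangle-w_k)$. Invariance of the first makes the corresponding component of $U_k(x,\ell,0,0)$ zero. Comparing the two points and dividing by $\lambda_k$ yields
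$$|\langle v_k,\nabla\hat Q_k\rangle-w_k|\le\Lambda_0\big(|\hat Q_k-\ell|+\lambda_k\big).$$
This proves (4). $\square$

Fix $b,\eta\in(0,1)$ and put $\kappa=b/4$. Let $Q$ be a polynomial of degree at most $q$. We call $x_0,\dots,x_n\in S$ a *$\sigma$-orbit* of $Q$ if $\nabla Q$ is $(1-b)$-Lipschitz on the convex hull of these points and
$$x_{i+1}=\Pi\big(x_i-\nabla Q(x_i)-\zeta_i\big),\qquad\Big|\sum_{i=l}^{m-1}\zeta_i\Big|\le\sigma\sqrt{m-l}\quad(0\le l<m\le n).$$
Define
$$\Phi(l,m)=Q(x_m)-Q(x_l)+\kappa\frac{|x_m-x_l|^2}{m-l},\qquad W=\big(Q(x_0)-Q(x_n)\big)^+,\qquad y_i=x_i-\nabla Q(x_i).$$

For a step $\Delta=x_{i+1}-x_i$, the projection gives $\langle\nabla Q(x_i)+\zeta_i,\Delta\rangle\le-|\Delta|^2$. Since $\nabla Q$ is $1$-Lipschitz along the step,
$$Q(x_{i+1})-Q(x_i)+\tfrac14|\Delta|^2\le|\zeta_i|^2.\tag{5}$$
By the Cauchy–Schwarz inequality, $\Phi$ is subadditive over adjacent intervals. Hence $\Phi(0,n)\le n\sigma^2$. Our aim is to replace $n$ here by a multiple of $n^\eta$.

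LEMMA 4: Suppose a $\sigma$-orbit satisfies, for some $E\ge0$,
$$\Phi(l,m)\le E\big((m-l)/n\big)^\eta\qquad(0\le l<m\le n).\tag{6}$$
Let $v$ be $\Lambda$-Lipschitz on the orbit, with $v(x_i)\perp N_S(x_i)$. Then
$$\Big|\sum_{i=1}^n\langle v(x_i),\nabla Q(x_i)\rangle+\langle v(x_n),y_n-y_0\rangle\Big|\le|v(x_n)|\,\sigma\sqrt n+C\Lambda n\,(W+E+\sigma^2),$$
where $C$ depends only on $b$ and $\eta$.

PROOF: We use a dyadic form of Young's argument [21]. Put $z_i=y_i+\sum_{l<i}\zeta_l$. The projection gives $z_{i-1}-z_i\in\nabla Q(x_i)+N_S(x_i)$. The sum in the statement therefore equals $-\sum_i\langle v(x_i),z_i-z_{i-1}\rangle$.

For $0\le j\le\lceil\log_2n\rceil$, divide $[0,n]$ at the points $\lfloor in/2^j\rfloor$. This gives $2^j$ intervals $[l,m]$, possibly degenerate, of length at most $h_j=2^{1-j}n$. Summing over them, set
$$I_j=\sum\langle v(x_m),z_m-z_l\rangle,\qquad V_j=\sum|x_m-x_l|^2 .$$
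Adding the inequalities (6) gives
$$\kappa V_j\le h_j\big(W+2^jE(h_j/n)^\eta\big)\le4n(W+E)2^{-j\eta}.$$

Splitting $[l,m]$ at $i$ changes its term by $\langle v(x_i)-v(x_m),z_i-z_l\rangle$. Also $|z_i-z_l|\le2|x_i-x_l|+\sigma\sqrt{i-l}$. Hence
$$|I_j-I_{j-1}|\le\Lambda\sqrt{V_j}\,\big(2\sqrt{V_j}+\sigma\sqrt n\big).$$
These bounds sum to at most $C\Lambda n(W+E+\sigma^2)$. The last $I_j$ is the sum over unit intervals, while $I_0$ is within $|v(x_n)|\sigma\sqrt n$ of $\langle v(x_n),y_n-y_0\rangle$. $\square$

LEMMA 5: There is a constant $K=K(S,q,b,\eta)\ge1$ such that every $\sigma$-orbit of every polynomial of degree at most $q$ satisfies $\Phi(0,n)\le K\sigma^2n^\eta$.

PROOF: *Step 1: rescaling.* Suppose not. For each $k$ take an orbit with $\Phi(0,n)>k\sigma^2n^\eta$, and pass to a sub-orbit that maximizes $\Phi(l,m)/(m-l)^\eta$. Call it $x_0,\dots,x_n$, suppressing $k$. It satisfies (6) with $E=\Phi(0,n)>0$. We have $\sigma^2/E\to0$, and $n\to\infty$ because $E\le n\sigma^2$.

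Put
$$H=E+W,\qquad R=\sqrt{nH},\qquad \hat Q_k(x)=\frac{Q(x_0+Rx)-Q(x_0)}{H}.$$
No stretch of the orbit raises $Q$ by more than $E$. Thus $(Q(x_i)-Q(x_0))/H\in[-2,1]$, and (6) gives $\kappa|x_m-x_l|^2\le4H(m-l)$. For $t\in[0,1]$ and $i=\lfloor tn\rfloor$ we may therefore define
$$\hat x(t)=\lim\frac{x_i-x_0}{R},\qquad\hat y(t)=\lim\frac{y_i-y_0}{R},\qquad\varphi(t)=\lim\frac{Q(x_i)-Q(x_0)}{H}.$$
Over any interval of length $\Delta t$, the increments satisfy
$$\Delta\varphi\le(\Delta t)^\eta,\quad\kappa|\Delta\hat x|^2\le4\Delta t,\quad|\Delta\hat y|\le2|\Delta\hat x|,\quad\langle\Delta\hat x,\Delta\hat y\rangle\ge b|\Delta\hat x|^2.\tag{7}$$
The last two inequalities come from the Lipschitz bound on $\nabla Q$.

Let $u=\hat x(1)$. Then $\varphi(1)+\kappa|u|^2=\lim E/H\ge0$. In fact $\varphi(1)+b|u|^2>0$. Otherwise $u=0$ and $\varphi(1)=0$, so $E/H$ and $W/H$ would both tend to zero, although their sum is one.

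*Step 2: choice of times.* Choose $\varepsilon>0$ so small that
$$G(t)=\varphi(t)+2b\langle u,\hat x(t)\rangle-(b|u|^2+\varepsilon)t$$
has $G(1)>0=G(0)$. By (7), $\Delta G\le\omega(\Delta t)$ for a function $\omega$ that tends to zero at zero.

For $0<c<G(1)$ put $t_c=\inf\{t:G(t)\ge c\}$. The one-sided bound, applied to the right of $t_c$, gives $G(t_c)\ge c$, so $t_c>0$. Applied to the left, it gives $G(t_c)=c$ and $G(t)\to c$ as $t\uparrow t_c$. Thus the times $t_c$ are distinct, and $\varphi$ is left continuous at each of them.

Apply Lemma 3 with $o_k=x_0$, $R_k=R$ and $B=2/\sqrt\kappa$. Some manifold $\mathcal M$ of the partition contains $(\hat x,\varphi)(t_c)$ for uncountably many $c$. An uncountable set of reals contains a point that it approaches from the left. We obtain times $t_j\uparrow t_*$ such that the points $(\hat x,\varphi)(t_j)\in\mathcal M$ converge to $(\hat x,\varphi)(t_*)\in\mathcal M$, and
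$$G(t_j)<G(t_*).\tag{8}$$

*Step 3: descent along $\mathcal M$.* From now on increments are taken over $[t_j,t_*]$. Let $T$ be the tangent space of $\mathcal M$ at the limit point. Take $(v_0,w_0)\in T$ and the fields $v_k$ of Lemma 3.

Apply Lemma 4 between the indices $\lfloor t_jn\rfloor$ and $\lfloor t_*n\rfloor$, with $v(x)=Rv_k((x-x_0)/R)$. If this stretch has length $n'$, it satisfies (6) with constant $H(n'/n)^\eta$. By (6), along the stretch $\hat Q_k$ stays within $|\Delta\varphi|+(\Delta t)^\eta+o(1)$ of $\varphi(t_*)$. Divide by $nH=R^2$, use (4), and take the limit in $k$. The terms in $\sigma$ vanish, leaving
$$|w_0\Delta t+\langle v_0,\Delta\hat y\rangle|\le C\Lambda\,\Delta t\,\big(|\Delta\varphi|+(\Delta t)^\eta+(\Delta t)^{1/2}\big)=o(\Delta t)\tag{9}$$
as $j\to\infty$.

In particular $(0,1)\notin T$. Hence $T=\{(v,\langle g,v\rangle):v\in T_0\}$ for a subspace $T_0\subset\mathbb R^d$ and some $g\in T_0$. By (9), the projection of $\Delta\hat y$ onto $T_0$ is $-g\Delta t+o(\Delta t)$. Both endpoints lie on the $C^1$ manifold $\mathcal M$, so
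$$\operatorname{dist}(\Delta\hat x,T_0)=o(|\Delta\hat x|),\qquad\Delta\varphi=\langle g,\Delta\hat x\rangle+o(|\Delta\hat x|).$$
Together with (7), this gives
$$b|\Delta\hat x|^2\le\langle\Delta\hat x,\Delta\hat y\rangle=-\langle g,\Delta\hat x\rangle\Delta t+o\big(|\Delta\hat x|\Delta t+|\Delta\hat x|^2\big).$$
Therefore $|\Delta\hat x|=O(\Delta t)$ and $\Delta\varphi\le-b|\Delta\hat x|^2/\Delta t+o(\Delta t)$. Finally,
$$\Delta G\le-b\,\frac{|\Delta\hat x-u\Delta t|^2}{\Delta t}-\varepsilon\Delta t+o(\Delta t)<0$$
for large $j$. This contradicts (8). $\square$

PROOF OF THEOREM 1: Write $x_i=X^{(i)}$. Take $b=(1-aM)/2$ and $\kappa=b/4$, and define
$$\tau(l,m)=\sum_{i=l}^{m-1}a_i,\qquad\Theta_c(l,m)=D(x_m)-D(x_l)+c\,\frac{|x_m-x_l|^2}{\tau(l,m)}.$$
For $c>0$, $\Theta_c$ is subadditive over adjacent intervals. The computation (5), applied to $a_iD$, gives
$$\Theta_{1/4}(i,i+1)\le a_i|\xi_i|^2.\tag{10}$$

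*Case (a).* Put $\theta=\beta+\gamma$, which is positive by (2). We show that almost surely
$$\limsup_{l\to\infty}\ \sup_{m>l}\ \Theta_{\kappa/8}(l,m)\le0.\tag{11}$$
If $\theta>1$, Lemma 1 makes the right side of (10) summable, and (11) follows. If $\theta\le1$, condition (2) allows us to choose $w$ with
$$1-\theta<w<\min\{1,\ \gamma+\theta(1-2/s)\}.$$
For a nonlinear estimator we also require $w<\beta$, which is possible because $\gamma+2\beta>1$.

Consider a window $[n,n+n^w]$ with $n$ large. For small $\eta>0$ put
$$h=a_n,\qquad\sigma=hn^{\eta-\beta/2},\qquad\rho=\sigma n^{w/2+\eta}.$$
By Lemma 1, applied with $\eta/2$, we have $|\sum_{i=l}^{m-1}h\xi_i|\le\sigma\sqrt{m-l}$ throughout the window. The inequality $w<\gamma+\theta(1-2/s)$ is equivalent to
$$(s-1)(w/2-\gamma-\beta/2)+w/2<-\beta/2 .$$
We can therefore fix $\eta$ so small that
$$\rho\to0,\qquad h\rho^{s-1}n^{w/2}=o(\sigma),\qquad\eta<1-w,\qquad\theta+w-4\eta>1.\tag{12}$$

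First consider a stretch $x_l,\dots,x_m$ of the window that stays within distance $\rho$ of $x_l$. Let $Q$ be the Taylor polynomial of $hD$ at $x_l$ of degree $q$. On that ball, (12) gives
$$|h\nabla D-\nabla Q|=O(h\rho^{s-1})=o(\sigma n^{-w/2}),\qquad|hD-Q|=O(h\rho^s)=o(\sigma^2n^\eta).$$
Moreover $\|\nabla^2Q\|\le aM+O(\rho)\le1-b$ there. (For $s=2$, $Q$ is affine.)

The iteration says that
$$x_i-x_{i+1}-a_i(\nabla D(x_i)+\xi_i)\in N_S(x_{i+1}).\tag{13}$$
Multiply (13) by $h/a_i=1+\varepsilon_i$. This shows that the stretch is an orbit of $Q$ with errors
$$\zeta_i=h\xi_i+(h\nabla D-\nabla Q)(x_i)+\varepsilon_i(x_{i+1}-x_i).$$
The $\varepsilon_i$ are nondecreasing and lie in $[0,n^{w-1}]$. Let $J$ be the maximum of $|x_j-x_i|/\sqrt{j-i}$ over $l\le i<j\le m$. Summation by parts shows that the stretch is a $\sigma'$-orbit with $\sigma'=2\sigma+n^{w-1}J$.

By Lemma 5, $\Phi\le E':=K\sigma'^2n^\eta$ on every sub-stretch. With $W=(Q(x_l)-Q(x_m))^+$, no sub-stretch can then lower $Q$ by more than $W+2E'$. Hence $\kappa J^2\le W+3E'$. On the other hand, $E'\le8K\sigma^2n^\eta+o(J^2)$ by (12). For large $n$ these two inequalities give $E'\le9K\sigma^2n^\eta+W/2$. Treating $W=0$ and $W>0$ separately, we obtain
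$$Q(x_m)-Q(x_l)+\frac\kappa2\,\frac{|x_m-x_l|^2}{m-l}\le9K\sigma^2n^\eta .$$
Since $\tau(l,m)\ge h(m-l)/2$, it follows that
$$\Theta_{\kappa/4}(l,m)\le10K\sigma^2n^\eta/h.\tag{14}$$

Next suppose that $x_m$ is the first iterate after $x_l$ outside the ball, with $m$ still in the window. Apply (14) up to $m-1$ and (10) to the last step. Since $\tau(l,m)\le hn^w$,
$$\Theta_{\kappa/8}(l,m)\le\frac{11K\sigma^2n^\eta}{h}-\frac{\kappa\rho^2}{8hn^w}=\frac{\sigma^2}{h}\Big(11Kn^\eta-\frac\kappa8n^{2\eta}\Big)\le0.$$

Split the window at successive exits of this kind. Only the final, incomplete stretch can contribute a positive amount. Thus $\Theta_{\kappa/8}(n,m)\le n^{4\eta-\theta}$ for large $n$ and $n<m\le n+n^w$.

Now cover an arbitrary interval $[l,m]$ by consecutive windows. Their bounds add up to $O\big(\sum_{i\ge l}i^{4\eta-\theta-w}\big)$, which tends to zero by (12). This proves (11). Consequently $\limsup D(x_n)\le\liminf D(x_n)$, and the cost converges.

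Let $x_l\to\bar x$ along a subsequence, and let $m$ be the first index with $\tau(l,m)\ge1$. Then $\tau(l,m)\le1+a$ and $m-l=O(l^\gamma)$. By (11) and convergence of the cost, $\max_{l\le i\le m}|x_i-\bar x|\to0$. By Lemma 1 and summation by parts, $\sum_{i=l}^{m-1}a_i\xi_i\to0$. Since $S$ is a polytope, $N_S(x)\subset N_S(\bar x)$ for $x\in S$ near $\bar x$. Summing (13) therefore gives
$$-\tau(l,m)\nabla D(\bar x)+o(1)\in N_S(\bar x).$$
Hence $\bar x$ is a Kuhn–Tucker point.

*Case (b).* Bernstein's inequality and the Borel–Cantelli lemma give $\xi_n\to0$. Suppose the cost does not converge. The Kuhn–Tucker values form a compact set containing no interval. So there is a nondegenerate compact interval $I$, strictly between the lower and upper limits of the cost, that contains none of them.

On the compact set $\{x\in S:D(x)\in I\}$, the quantity $|\Pi(x-a\nabla D(x))-x|$ is bounded away from zero. By (10), for large $n$ the cost decreases whenever it lies in $I$, and its upward steps tend to zero. It therefore cannot cross $I$ upward infinitely often, a contradiction.

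Thus the cost converges, and (10) gives $x_{n+1}-x_n\to0$. Passing to the limit in (1), every limit point satisfies $\bar x=\Pi(\bar x-a\nabla D(\bar x))$, which is the Kuhn–Tucker condition. $\square$

## 8 Appendix C: Divergence

PROOF OF THEOREM 2: Increasing $s$ slightly if necessary, we assume $s>2$. A source with two routes and fractions $\frac12\pm x/\sqrt2$, $|x|\le\frac12$, contributes an isometric copy of $[-\frac12,\frac12]$. We may therefore take $S=[-\frac12,\frac12]^d$.

*The cost.* Assouad's theorem [1] states that if $(X,\varrho)$ is a doubling metric space and $0<\alpha<1$, then $(X,\varrho^\alpha)$ has a bi-Lipschitz embedding in some Euclidean space. Hence, for some $m$, there is a curve $\Gamma:[0,1]\to[-\frac14,\frac14]^m$ with
$$|\Gamma(t)-\Gamma(t')|\asymp|t-t'|^{1/s}.$$
The function $f(\Gamma(t))=t$ satisfies $|f(p)-f(p')|\le C|p-p'|^s$ on the curve. By Whitney's extension theorem [19, Chapter VI, Theorem 4], a function with this property on a compact set extends to $f\in C^s(\mathbb R^m)$ with all derivatives of orders $1,\dots,q$ zero on that set. In particular,
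$$|\nabla f(u)|\le C\operatorname{dist}(u,\Gamma)^{s-1}.$$

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to $1$ for $2\le|y|\le5$ and to $0$ unless $1<|y|<6$. Put $\mathcal R=\{10^{-2},10^{-3},\dots\}$. For $i=1,\dots,4$ define the function of two real variables
$$G_i(u,y)=|y|^s+\delta\sum_{r\in\mathcal R}r^s\chi(y/r)\sin(u/r+i\pi/2).$$
The terms of the sum have disjoint supports, and their derivatives of order $l$ are $O(r^{s-l})$. Thus $G_i\in C^s$. With $d=5m+1$ set
$$D(u,y,z)=\delta^2f(u)+\sum_{j=1}^m\sum_{i=1}^4G_i(u_j,y_{ji})+\frac{z^2}2 .$$

Put $B=4\cdot10^{s-1}+1$, and choose $A$ with $(A-102)/8-102B\ge1$. Then choose $\delta>0$ so small that $\delta\|\chi'\|_\infty\le1$, that $2AB\delta\le1/100$, and that
$$\delta^2|\nabla f(u)|\le\delta r^{s-1}/100\quad\text{whenever }\operatorname{dist}(u,\Gamma)\le21r\sqrt m.\tag{15}$$
The first of these conditions gives
$$|y|^{s-1}\le\operatorname{sign}(y)\,\partial_yG_i\le(s+1)|y|^{s-1}.\tag{16}$$
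The initial policy is $u=\Gamma(0)$, $y=0$, $z=\frac14$.

*The noise.* Put $\lambda=(1-\gamma)/(2s-2)$. Condition (3) says that $\beta+\gamma<s\lambda$, and $s>2$ gives $s\lambda<1$. Fix $\mu>0$ with
$$2\mu<\min\{1-s\lambda,\ s\lambda-\beta-\gamma\}.$$

There is no noise before a large time $n_0$, so $u$ and $y$ do not move until then. Afterwards, time is divided into consecutive windows. For the window starting at $n$, let $r$ be the largest element of $\mathcal R$ not exceeding $n^{-\lambda}$, and put
$$T=\frac{r^{2-s}}{a_n}\asymp nr^s,\qquad v=\frac{rn^\mu}{\sqrt T},\qquad p=\Gamma(t(n)),\qquad t(n)=\sin^2(\log\log n-\log\log n_0).$$
The window has length $\lceil AT\rceil=o(n)$. For large $n_0$ its stepsizes lie in $[a_n/2,a_n]$, and $v/r$ is bounded by a negative power of $n$.

Between consecutive windows $t$ changes by $O(r^s/\log n)$, so the target $p$ moves by $o(r)$. The scale $r$ either stays the same or is divided by ten. The number of windows at each scale after the first tends to infinity with $n_0$.

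Only the coordinates $y_{ji}$ receive noise. At the current state put
$$e_j=u_j-p_j,\qquad c_{ji}=\cos(u_j/r+i\pi/2).$$
The noise in one update of $y_{ji}$ is centered Gaussian with standard deviation $v\,\omega_{ji}$. Here $\omega_{ji}$ is a continuous function of $(u,y)$ with values in $[0,1]$ such that

- $\omega_{ji}=1$ if $|y_{ji}|\le3r$, $|e_j|\ge r/4$ and $\operatorname{sign}(e_j)\,c_{ji}\ge0.6$;
- $\omega_{ji}=0$ if $|y_{ji}|\ge4r$ or $e_jc_{ji}\le0$.

These conditions describe disjoint closed sets, so such a function exists.

At step $l$ this noise results from averaging $L(l)$ unbiased Gaussian observations of the gradient. The variance of one observation in coordinate $y_{ji}$ is
$$L(l)\,v^2\omega_{ji}^2/a_l^2=O\big(l^{\beta+\gamma+2\mu-s\lambda}\big),$$
which tends to zero. The last coordinate obeys $z_{l+1}=(1-a_l)z_l$ and decreases strictly to zero, so it determines $l$. Interpolate the variances linearly between the values $z_l$, and set them to zero for $z\le0$ and for $z\ge\frac14$. They become continuous functions of the policy. Thus A3 and A4 hold.

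*The coordinates $y$.* Suppose that at the start of a window
$$|y_{ji}|\le50r,\qquad|e_j|\le20r\qquad\text{for all }j,i.\tag{17}$$
Call the window *good* if all its noise increments have modulus at most $r$, and each $\omega_{ji}$ equals $1$ in at most $T$ of its steps.

The first requirement fails with probability smaller than any power of $n$. When it holds, we have the following facts. By (16), the drift moves each $y_{ji}$ toward zero without overshooting. It does so by at least $r/(2T)$ per step while $|y_{ji}|\ge r$. Noise acts only when $|y_{ji}|<4r$. Hence $|y_{ji}|\le50r$ throughout the window. After the first $\lceil100T\rceil$ steps $|y_{ji}|\le5r$, and even $|y_{ji}|\le r$ if $\omega_{ji}$ vanishes throughout the window.

On the same event the total drift of $y_{ji}$ is $O(r)$, so the partial sums of its noise stay within some $C_1r$. Stop this martingale when its modulus first exceeds $C_1r$. The stopped martingale has $L^k$ norm $O(r)$ for every $k\ge2$. By Burkholder's inequality, so does the square root of its predictable quadratic variation. More than $T$ steps with $\omega_{ji}=1$ would make that variation at least $Tv^2=r^2n^{2\mu}$. This has probability $O(n^{-\mu k})$.

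Taking $k$ large, a window that starts in (17) fails to be good with probability $O(n^{-2})$.

*The coordinates $u$.* In a good window only scales at most $10r$ contribute to $\nabla D$. By (15), $|\partial_{u_j}D|\le\delta Br^{s-1}$ as long as all errors $|e_j|$ are at most $21r$. By induction on the steps, each $u_j$ moves by at most $2AB\delta r\le r/100$ during the window. In particular, for large $n_0$ the projection in (1) is never active.

Suppose $e_j\ge r/2$ at the start. The case $e_j\le-r/2$ is symmetric. Some index $i$ has $c_{ji}\ge1/\sqrt2$ at the start, and hence $c_{ji}\ge0.6$ throughout. Discard the first $\lceil100T\rceil$ steps and those with $\omega_{ji}=1$, at most $102T$ steps in all. At each remaining step, measure $\partial_{u_j}D$ in units of $\delta r^{s-1}$.

- The index $i$ contributes at least $0.6$, because $3r<|y_{ji}|\le5r$.
- Each other index $i'$ contributes at least $-0.1$. If $c_{ji'}\le0$ throughout the window, then $|y_{ji'}|\le r$ and only scales at most $r/10$ act. Otherwise $c_{ji'}\ge-0.01$ throughout, and the bound holds whichever scale at most $r$ acts.
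- The term $\delta^2f$ contributes at least $-0.01$.

The total exceeds $1/4$. Since $a_nTr^{s-1}=r$, over the window $u_j$ moves toward $p_j$ by at least
$$\delta r\,\big[(A-102)/8-102B\big]\ge\delta r.$$

Now allow for the shift of the target. An error of at least $r/2$ shrinks by at least $\delta r/2$ per window, and a smaller error remains at most $r$. After at most $\lceil40/\delta\rceil$ windows at a given scale, all errors are therefore at most $r$, and they stay so. At the first scale they start at zero. When the scale is divided by ten, the errors are at most ten times the new scale, and $|y_{ji}|$ is at most fifty times the new scale. Thus, for large $n_0$, (17) holds at the start of every window all of whose predecessors were good.

*Conclusion.* For large $n_0$, with probability at least $1/2$ every window is good. On that event $u-\Gamma(t(n))\to0$, $y\to0$ and $z\to0$. Hence $D(X^{(n)})-\delta^2t(n)\to0$, and
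$$\liminf_{n\to\infty} D(X^{(n)})=0,\qquad\limsup_{n\to\infty} D(X^{(n)})=\delta^2 .\qquad\square$$
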